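\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[labelfont=bf]{caption}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assump}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\is}{\mathrm{is}}
\newcommand{\oos}{\mathrm{oos}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\hk}{\hat{\kappa}}

\title{A short proof of the return formula under posterior drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CL} show that, when the loadings of a large linear model change after training, the expected return of a ridge-based timing strategy converges to an explicit multiple of the scalar product between the old and the new loadings. Their proof rests on the anisotropic local law. We give a short proof whose only ingredients are the Sherman--Morrison formula and the variance of a quadratic form. Standard arguments treat the mean and the fluctuations of the resolvent separately. We instead multiply the error in the fixed-point equation by itself and delete one observation, which bounds its mean square in one step. The proof needs only four moments, gives the rate $n^{-1/2}$ and extends to correlated features.
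\end{abstract}

\noindent\textbf{\textit{Keywords---}} Ridge Regression, Posterior Drift, Market Timing, Deterministic Equivalents, Exchangeability.

\section{Introduction}

Linear models with more parameters than observations are now well understood when training and testing data share the same law (\citealp{HMRT}), and \citet{KMZ} have used them to time the equity market. \citet{CL}, henceforth CL, ask what is left of this performance under \textit{posterior drift}, that is, when the loadings move from $\beta_{\is}$ in the training sample to $\beta_{\oos}$ in the testing sample. The result which they single out as their most important one, Proposition~4, states that with i.i.d.\ features the expected return of the strategy tends to $f\,\langle\beta_{\is},\beta_{\oos}\rangle$. The factor $f$ is explicit and depends only on the ridge penalty and on the complexity of the model.\footnote{We follow the numbering of the version of CL dated May 13, 2026.}

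This paper seeks the most direct route to that formula. All the difficulty lies in approximating a bilinear form in the resolvent of the sample covariance matrix. CL do so with the local law of \citet{KY}, followed by a truncation and a theorem on the largest eigenvalue. The shortest earlier route that we know of is that of \citet[Section~2]{BMP}, and it has four stages: a truncation, a martingale bound on the fluctuations, an estimate of the mean, and an appeal to the Marchenko--Pastur theorem in the form of \citet{Sil}. \citet{RM} and \citet{HLNV} treat more general models under stronger moment conditions. Recently, the rate $n^{-1/2}$ was obtained with four moments by \citet[Theorem~1.6]{Lou} and by \citet[Theorem~2.1]{SD}. The former combines leave-one-out estimates with a stability analysis of a system of fixed-point equations. The latter bound the fluctuations and the bias of a Stieltjes transform, and then prove an averaging lemma for dependent quadratic forms, in place of a lemma of \citet{RM} to which they give a counterexample. Finally, the short proof of the Marchenko--Pastur theorem by \citet{Yas} is the closest to ours in spirit. It covers only the trace of the resolvent, and it also relies on a separate martingale argument.

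Our simplification has two parts. First, we do not split the error into a mean and a fluctuation. The residual $D$ of the fixed-point equation is a symmetric function of the sample, and it is also an average of $n$ exchangeable terms $Y_i$. Hence $\E[D^2]=\E[DY_n]$. Deleting the last observation barely changes $D$, and $Y_n$ is almost centered given the other observations, so this expectation is small. Second, one matrix identity, whose trace settles the only unknown scalar, turns this bound into the return formula. There is no truncation, martingale, Efron--Stein inequality or complex variable, and no result of random matrix theory is assumed, not even the Marchenko--Pastur theorem. Table~\ref{tab:summary} lists what is proved.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}cllllc@{}}
\toprule
\textbf{Proposition} & \textbf{Features} & \textbf{Penalty} & \textbf{Result in CL} & \textbf{Cited input} & \textbf{Proof}\\
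\midrule
\multicolumn{6}{@{}l}{\textbf{Panel A. Main result}}\\
\ref{prop:main} & IID & $z>0$ & Prop.\ 4 & None & App.\ \ref{app:main}\\
\midrule
\multicolumn{6}{@{}l}{\textbf{Panel B. Extensions}}\\
\ref{prop:general} & Correlated & $z>0$ & Props.\ 7, 14 & None & App.\ \ref{app:general}\\
\ref{prop:ridgeless} & Both & $z\to0$ & Props.\ 11, 12, 14 & \citet{BY} & App.\ \ref{app:ridgeless}\\
\bottomrule
\end{tabular}
\caption{\textbf{Results on the expected return.} The main result does not depend on Panel B. The last row assumes that $p/n$ stays away from one.\label{tab:summary}}
\end{table}

Several ideas are borrowed. Exchangeability is paired with the Sherman--Morrison formula in \citet{Yas} and, for ridge regression, in \citet{MR}. Testing a residual against itself is the way in which \citet{Cha} derives mean-field equations for spin systems. \citet{HKR} do the same, through cumulant expansions, for Wigner-type matrices. The use of stability to bound the mean square of a leave-one-out average goes back to \citet{RW}; see also \citet{BE}. A residual close to ours appears in Equation~(2.10) of \citet{SD}.

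What we claim as new is thus the proof. The resolvent estimate itself is contained in \citet{Lou} and, in probability, in \citet{SD}. Both papers go much further, notably to complex arguments and to products of resolvents.

\medskip
\textbf{Notations.} A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, $\|\cdot\|_{\op}$ the operator norm and $\preceq$ the order on symmetric matrices. For a random variable $U$, we write $\|U\|_{L^2}=\E[U^2]^{1/2}$. The letter $C$ stands for a constant which may change from line to line and depends only on the penalty $z$ and on the bound $K$ of Assumption~\ref{ass:x}.

\section{Theoretical results}

\subsection{Setup: from returns to a bilinear form}

We work in the model of CL. The training sample consists of $n$ i.i.d.\ draws of
\[
y_i=x_i'\beta_{\is}+w_i'\theta_{\is}+e_i,\qquad i=1,\dots,n.
\]
The features $x_i\in\R^p$ and $w_i\in\R^q$ are centered and square-integrable, and only $x_i$ is observed. The noise $e_i$ is independent of the features and centered, with variance $\sigma^2$. Let $X$ be the matrix with rows $x_i'$, and set $\xi=(e_1,\dots,e_n)'$ and $\hS=X'X/n$. For $z>0$, the ridge estimator is $\hat\beta=n^{-1}(\hS+zI)^{-1}X'y$. On an independent draw $(x_0,w_0,e_0)$, the asset and the timing strategy respectively earn
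\[
r_{t+1}=x_0'\beta_{\oos}+w_0'\theta_{\oos}+e_0
\qquad\text{and}\qquad
r^{(s)}_{t+1}(z)=(\hat\beta'x_0)\,r_{t+1}.
\]
All loadings are deterministic. We use two assumptions.

\begin{assump}\label{ass:x}
We have $x_i=\Sigma^{1/2}\zeta_i$, where the entries of $\zeta_i$ are independent and centered, with unit variance and fourth moments at most $K$. In addition, $\|\Sigma\|_{\op}\le K$ and $p\le Kn$.
\end{assump}

\begin{assump}\label{ass:y}
In the training sample, $\E[y_i\,|\,x_i]=x_i'b$ for some $b\in\R^p$.
\end{assump}

Let $g=\E[x_0r_{t+1}]$. If the entries of $(x_i,w_i)$ are independent with unit variance, then $\Sigma=I$, $b=\beta_{\is}$ and $g=\beta_{\oos}$, whatever $\theta_{\is}$ and $\theta_{\oos}$. Define the symmetric matrices
\[
H=(\hS+zI)^{-1}\hS,\qquad N=I-H=z(\hS+zI)^{-1},\qquad 0\preceq H,N\preceq I .
\]
The testing draw is independent of $\hat\beta$ and $\E[y\,|\,X,\xi]=Xb+\xi$, so the expected return is
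\begin{equation}\label{eq:return}
\bar r(z):=\E\big[r^{(s)}_{t+1}(z)\,\big|\,X,\xi\big]=g'Hb+\nu,\qquad \nu=n^{-1}g'(\hS+zI)^{-1}X'\xi .
\end{equation}
The noise term is negligible: $\E[\nu\,|\,X]=0$ and, since $\lambda/(\lambda+z)^2\le1/(4z)$ for $\lambda\ge0$,
\begin{equation}\label{eq:noise}
\E[\nu^2\,|\,X]=\frac{\sigma^2}{n}\,g'\hS(\hS+zI)^{-2}g\le\frac{\sigma^2\|g\|^2}{4zn}.
\end{equation}
CL denote the quantity \eqref{eq:return} by $\E[r^{(s)}_{t+1}(z)\,|\,X]$, keeping $\xi$ fixed (see their Proposition~2). Conditioning on $X$ alone simply removes $\nu$, so all our statements hold under both readings.

\subsection{The key estimate}

It remains to understand $H$. We introduce a random \textit{effective penalty} and a \textit{residual},
\begin{equation}\label{eq:M}
\hk=z+\frac1n\tr(N\Sigma),\qquad M=\hk H-N\Sigma=H(\Sigma+\hk I)-\Sigma .
\end{equation}

\begin{lemma}\label{lem:key}
Let $z>0$ and Assumption~\ref{ass:x} hold. For all deterministic $u,v\in\R^p$ and every deterministic matrix $A$ with $\|A\|_{\op}\le1$,
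\[
\|u'Mv\|_{L^2}\le\frac{C\|u\|\|v\|}{\sqrt n}
\qquad\text{and}\qquad
\Big\|\frac1p\tr(MA)\Big\|_{L^2}\le\frac{C}{\sqrt n}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. The lemma says that $H$ acts like $\Sigma(\Sigma+\hk I)^{-1}$. In other words, a ridge regression on the sample shrinks the loadings as would a ridge regression on the population with the larger penalty $\hk$. For $z>0$, the rest is algebra.

\subsection{Expected return of the timing strategy}

\subsubsection{Independent features}

For $z,\gamma>0$, let $s=\sqrt{(1-\gamma+z)^2+4\gamma z}=\sqrt{(1+\gamma+z)^2-4\gamma}$ and $m=(\gamma-1-z+s)/(2\gamma z)$. The factor defined by CL is
\begin{equation}\label{eq:f}
f(z;\gamma):=1-\frac{z}{z(1+\gamma m)+1-\gamma}=1-\frac{2z}{1-\gamma+z+s}=\frac{1+\gamma+z-s}{2\gamma}.
\end{equation}
As they do, we write $c\phi$ for the limit of $p/n$.

\begin{proposition}\label{prop:main}
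Let $z>0$ and $p\le Kn$. Assume that the entries of $(x_i,w_i)$ are independent and centered, with unit variance and fourth moments at most $K$. Then
\begin{equation}\label{eq:main}
\big\|\bar r(z)-f(z;p/n)\langle\beta_{\is},\beta_{\oos}\rangle\big\|_{L^2}\le\frac{C\|\beta_{\oos}\|(\|\beta_{\is}\|+\sigma)}{\sqrt n}.
\end{equation}
Suppose further that $n,p\to\infty$ with $p/n\to c\phi\in(0,\infty)$, while $\|\beta_{\is}\|$, $\|\beta_{\oos}\|$ and $\sigma$ stay bounded. Set $\mathcal E^{(d)}(z;c\phi)=f(z;c\phi)\langle\beta_{\is},\beta_{\oos}\rangle$, and let $\mathcal E(z;c\phi)=f(z;c\phi)\|\beta_{\is}\|^2$ be its value without drift. Then:
\begin{enumerate}
\item[(i)] $\bar r(z)-\mathcal E^{(d)}(z;c\phi)\to0$ in $L^2$, hence in probability.
\item[(ii)] If $\|\beta_{\is}\|=\|\beta_{\oos}\|$, then $\mathcal E^{(d)}(z;c\phi)=\mathcal E(z;c\phi)-\frac12f(z;c\phi)\|\beta_{\is}-\beta_{\oos}\|^2$.
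\item[(iii)] The map $z\mapsto f(z;c\phi)$ is strictly decreasing, takes values in $(0,1)$ and tends to $\min\{1,1/(c\phi)\}$ as $z\to0$. Thus $\mathcal E^{(d)}$ is nonincreasing in $z$ if $\langle\beta_{\is},\beta_{\oos}\rangle\ge0$, and nondecreasing if $\langle\beta_{\is},\beta_{\oos}\rangle\le0$.
\end{enumerate}
\end{proposition}

The proof is completed in Appendix~\ref{app:end}. Items (i)--(iii) contain the whole of Proposition~4 in CL.\footnote{Boundedness of the loadings is implicit in CL, whose error bounds also scale with their norms. We write (i) as a difference because $\langle\beta_{\is},\beta_{\oos}\rangle$ may depend on $n$.} Our hypotheses are slightly weaker than theirs: four moments replace $4+a$, and the entries of a feature vector need not share the same law. Nothing is required of $q$, $\theta_{\is}$ or $\theta_{\oos}$.

\subsubsection{Correlated features}

For a general $\Sigma$, define $\kappa=\kappa(z)>0$ and $T=T(z)$ by
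\begin{equation}\label{eq:kappa}
\frac z\kappa+\frac1n\tr T=1,\qquad T=\Sigma(\Sigma+\kappa I)^{-1}.
\end{equation}
The left-hand side of the first equation decreases strictly from $\infty$ to $0$ as $\kappa$ runs through $(0,\infty)$, so there is exactly one solution. This is the usual effective regularization (see, e.g., \citealp{CM}).

\begin{proposition}\label{prop:general}
Let $z>0$ and Assumptions~\ref{ass:x} and~\ref{ass:y} hold. Then
\[
\|\bar r(z)-g'Tb\|_{L^2}\le\frac{C\|g\|(\|b\|+\sigma)}{\sqrt n}.
\]
\end{proposition}

The proof is given in Appendix~\ref{app:general}. The statement covers both correlated models of CL. In the well-specified one, $b=\beta_{\is}$ and $g=\Sigma\beta_{\oos}$. In the misspecified one, $w_i=\Sigma_w^{1/2}P\zeta_i$ for a deterministic $P$, and $\Sigma\succeq\tau I$ for some $\tau>0$. With $\omega_u=\Sigma^{1/2}\beta_u+P'\Sigma_w^{1/2}\theta_u$ for $u\in\{\is,\oos\}$, we then have $b=\Sigma^{-1/2}\omega_{\is}$ and $g=\Sigma^{1/2}\omega_{\oos}$, so that
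\[
g'Tb=\omega_{\oos}'\,\Sigma(\Sigma+\kappa I)^{-1}\omega_{\is}.
\]
The integrals in their Propositions~7 and~14 are the limits of these expressions, written in an eigenbasis of $\Sigma$.\footnote{In their notation, $z/\kappa=1-c\phi+c\phi\,z\,m(-z)$ and $h(\lambda)=\lambda/(\lambda+\kappa)$. If $p/n$ and the spectral distribution of $\Sigma$ converge, then so does $\kappa$, because it stays in $[z,z+K^2]$ by \eqref{eq:kappa2} and the limit of \eqref{eq:kappa} has a single positive root.}

\subsubsection{Vanishing penalty}

We extend $\bar r(z)$ to $z=0$ by continuity, which corresponds to the minimum-norm estimator. Let $T_0=\Sigma(\Sigma+\kappa_0I)^{-1}$, where $\kappa_0=0$ if $p\le n$, and $\kappa_0>0$ solves $\tr T_0=n$ if $p>n$.

\begin{proposition}\label{prop:ridgeless}
Let Assumptions~\ref{ass:x} and~\ref{ass:y} hold, with $\Sigma\succeq\tau I$ for a fixed $\tau>0$ and with the entries of $\zeta_i$ drawn from one fixed law. Suppose that $p/n\to c\phi\in(0,\infty)\setminus\{1\}$ and that $\|b\|$, $\|g\|$ and $\sigma$ stay bounded. Then, for every deterministic sequence $0\le z_n\to0$, we have $\bar r(z_n)-g'T_0b\to0$ in probability.
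\end{proposition}

For i.i.d.\ features, $g'T_0b=\min\{1,n/p\}\langle\beta_{\is},\beta_{\oos}\rangle$. The proof, in Appendix~\ref{app:ridgeless}, is the only place where we quote a theorem on random matrices. Like CL, we use that of \citet{BY} to exchange the limits in $n$ and $z$.

\section{Conclusion}

The return formula of CL follows from two elementary facts: the estimator treats all observations alike, and none of them has much influence on it. Once the residual of the fixed-point equation is tested against itself, these facts give the limit and the rate of convergence together. We have dealt only with expected returns. The statements of CL on prediction risk, volatility and Sharpe ratios are separate results which we do not revisit.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\subsection{Preliminaries: deleting one observation}

Write $x=x_n=\Sigma^{1/2}\zeta$. A superscript $\circ$ marks a quantity computed with $x_n$ replaced by $0$, the divisor $n$ being unchanged. Let $\E_\circ$ denote the expectation over $x$ with $x_1,\dots,x_{n-1}$ fixed, and set $|U|_\circ=\E_\circ[U^2]^{1/2}$. Both $\hk$ and $\hk^\circ$ lie in $[z,z+K^2]$. Since $N^{-1}=(N^\circ)^{-1}+xx'/(nz)$, the Sherman--Morrison formula gives
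\begin{equation}\label{eq:SM}
N^\circ-N=\frac{N^\circ xx'N^\circ}{n\ell},\qquad Nx=\frac z\ell\,N^\circ x,\qquad\text{where }\ \ell=z+\frac1nx'N^\circ x\ge z .
\end{equation}

Let $A$ be a fixed symmetric matrix and $B=\Sigma^{1/2}A\Sigma^{1/2}$. In terms of the entries $\zeta^{(j)}$ of $\zeta$,
\[
x'Ax-\tr(A\Sigma)=\sum_jB_{jj}\big((\zeta^{(j)})^2-1\big)+2\sum_{j<k}B_{jk}\,\zeta^{(j)}\zeta^{(k)} .
\]
The summands are centered and uncorrelated, so
\begin{equation}\label{eq:Q}
|x'Ax-\tr(A\Sigma)|_\circ^2\le C\tr(B^2)\le C\tr(A^2).
\end{equation}
For vectors $a_1,a_2$ which do not depend on $x$, this yields
\begin{align}
|a_1'x\,x'a_2|_\circ&\le C\|a_1\|\|a_2\|,\label{eq:e1}\\
|a_1'(N^\circ-N)a_2|_\circ&\le C\|a_1\|\|a_2\|/n,\label{eq:e2}\\
|\hk^\circ-\hk|_\circ&\le C/n,\label{eq:e3}\\
|\ell-\hk|_\circ&\le C/\sqrt n.\label{eq:e4}
\end{align}
Indeed, \eqref{eq:Q} with $A=aa'$ gives $\E_\circ[(a'x)^4]\le C\|a\|^4$, and \eqref{eq:e1} follows by Cauchy--Schwarz. Then \eqref{eq:e2} follows from \eqref{eq:SM} and \eqref{eq:e1}. For \eqref{eq:e3}, apply \eqref{eq:e2} to each of the $p\le Kn$ diagonal terms in $\hk^\circ-\hk=\tr((N^\circ-N)\Sigma)/n$. Lastly, \eqref{eq:Q} with $A=N^\circ$ gives $|\ell-\hk^\circ|_\circ\le C\sqrt p/n$, and adding \eqref{eq:e3} proves \eqref{eq:e4}.

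\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

We may assume that $\|u\|=\|v\|=1$. Let $D=u'Mv$, which is bounded. Since $H=N\hS/z$,
\[
D=\frac1n\sum_{i=1}^nY_i,\qquad Y_i=\frac{\hk}{z}\,u'Nx_i\,x_i'v-u'N\Sigma v .
\]
The quantities $N$, $\hk$ and $D$ are symmetric in the i.i.d.\ vectors $x_1,\dots,x_n$, so $\E[DY_i]$ does not depend on $i$. As $D^\circ$ does not depend on $x_n$, we obtain
\begin{equation}\label{eq:key}
\E[D^2]=\E[DY_n]=\E\big[(D-D^\circ)\,Y_n\big]+\E\big[D^\circ\,\E_\circ[Y_n]\big].
\end{equation}

\textit{The residual is stable.} By \eqref{eq:M},
\[
D-D^\circ=(\hk-\hk^\circ)\,u'Hv+u'(N^\circ-N)(\Sigma+\hk^\circ I)v,
\]
so \eqref{eq:e2} and \eqref{eq:e3} give $|D-D^\circ|_\circ\le C/n$.

\textit{The last term is almost centered.} Let $U=u'N^\circ x\,x'v$. Then $\E_\circ[U]=u'N^\circ\Sigma v$, and $|U|_\circ\le C$ by \eqref{eq:e1}. By \eqref{eq:SM},
\[
Y_n=\frac{\hk}{\ell}\,U-u'N\Sigma v=\big(U-\E_\circ[U]\big)+\frac{\hk-\ell}{\ell}\,U+u'(N^\circ-N)\Sigma v .
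\]
Since $\ell\ge z$, the first expression gives $|Y_n|_\circ\le C$. The second, together with Cauchy--Schwarz, \eqref{eq:e4} and \eqref{eq:e2}, gives $|\E_\circ[Y_n]|\le C/\sqrt n$.

We insert these bounds in \eqref{eq:key} and use $\E|D^\circ|\le\|D\|_{L^2}+C/n$:
\[
\|D\|_{L^2}^2\le\frac Cn+\frac{C}{\sqrt n}\,\|D\|_{L^2}.
\]
Hence $\|D\|_{L^2}\le C/\sqrt n$. The bound on $\tr(MA)/p$ follows by applying this to each of the $p$ diagonal entries of $MA$. \qed

\subsection{End of the proof}\label{app:end}

By \eqref{eq:f}, $f=f(z;\gamma)$ is the smaller root of
\begin{equation}\label{eq:quad}
(1+z+\gamma-\gamma f)f=1,\qquad\text{that is,}\qquad z=\Big(\frac1f-1\Big)(1-\gamma f).
\end{equation}
On the interval $(0,\min\{1,1/\gamma\})$, the map $t\mapsto(1/t-1)(1-\gamma t)$ is a product of two positive decreasing factors, and it falls from $\infty$ to $0$. This interval therefore contains a root. It is the smaller one, because the product of the two roots is $1/\gamma$. So $f(\cdot\,;\gamma)$ is the inverse of that map, which proves (iii) and shows that $f<1$ and $\gamma f<1$.

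Now take $\gamma=p/n$ and let $\hat f=\tr(H)/p\in[0,1]$. As $\Sigma=I$, \eqref{eq:M} reads $M=(1+z+\gamma-\gamma\hat f)H-I$. Multiplying by $f$ and using \eqref{eq:quad}, we get
\begin{equation}\label{eq:id}
H-fI=fM+\gamma f(\hat f-f)H .
\end{equation}
The normalized trace of this identity is $(\hat f-f)(1-\gamma f\hat f)=f\tr(M)/p$. By \eqref{eq:quad}, $1-\gamma f\hat f\ge1-\gamma f\ge zf$, so $|\hat f-f|\le|\tr M|/(pz)$. Going back to \eqref{eq:id},
\[
\big|\beta_{\oos}'H\beta_{\is}-f\langle\beta_{\is},\beta_{\oos}\rangle\big|\le|\beta_{\oos}'M\beta_{\is}|+\frac{|\tr M|}{pz}\,\|\beta_{\is}\|\|\beta_{\oos}\| .
\]
Lemma~\ref{lem:key}, \eqref{eq:return} and \eqref{eq:noise} now give \eqref{eq:main}. Item (i) follows because $f$ is continuous in $\gamma$. Item (ii) is the identity $2\langle\beta_{\is},\beta_{\oos}\rangle=\|\beta_{\is}\|^2+\|\beta_{\oos}\|^2-\|\beta_{\is}-\beta_{\oos}\|^2$. \qed

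\section{Proofs of the extensions}

\subsection{Correlated features: proof of Proposition~\ref{prop:general}}\label{app:general}

Since $\kappa T=(I-T)\Sigma$, Equation~\eqref{eq:kappa} can be written
\begin{equation}\label{eq:kappa2}
\kappa=z+\frac1n\tr\big((I-T)\Sigma\big)\in[z,z+K^2].
\end{equation}
Hence $\kappa-\hk=\tr((H-T)\Sigma)/n$. By \eqref{eq:M}, the counterpart of \eqref{eq:id} is
\begin{equation}\label{eq:id2}
(H-T)(\Sigma+\kappa I)=M+(\kappa-\hk)H .
\end{equation}
We multiply on the right by $T$ and take the trace:
\[
(\kappa-\hk)\Big(1-\frac1n\tr(HT)\Big)=\frac1n\tr(MT).
\]
Because $H\preceq I$ and $T\succeq0$, we have $1-\tr(HT)/n\ge1-\tr(T)/n=z/\kappa$. Thus $|\kappa-\hk|\le\kappa|\tr(MT)|/(nz)$. Let $\tilde b=(\Sigma+\kappa I)^{-1}b$, a deterministic vector with $\|\tilde b\|\le\|b\|/\kappa\le\|b\|/z$. Applying \eqref{eq:id2} to $\tilde b$ gives
\[
|g'(H-T)b|\le|g'M\tilde b|+\frac{|\tr(MT)|}{nz}\,\|g\|\|b\| .
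\]
By Lemma~\ref{lem:key}, it follows that
\begin{equation}\label{eq:HT}
\|g'(H-T)b\|_{L^2}\le C\|g\|\|b\|/\sqrt n,
\end{equation}
and we conclude with \eqref{eq:return} and \eqref{eq:noise}. \qed

\subsection{Vanishing penalty: proof of Proposition~\ref{prop:ridgeless}}\label{app:ridgeless}

We use the following theorem of \citet{BY}. Let $Z$ be the $n\times p$ corner of an infinite array of i.i.d.\ centered variables with unit variance and finite fourth moment. If $p/n\to\gamma\in(0,1)$, then the smallest eigenvalue of $Z'Z/n$ converges almost surely to $(1-\sqrt\gamma)^2$.

The matrix $X$ has the law of $Z\Sigma^{1/2}$, and $\Sigma\succeq\tau I$. Applying the theorem to $Z$ or to $Z'$, we find a constant $\eta>0$ such that, with probability tending to one, all nonzero eigenvalues of $\hS$ exceed $\eta$. This event depends only on $X$. On it, the bound $\lambda/(\lambda+z)^2\le1/\eta$ for $\lambda\ge\eta$ has two consequences. First, $\E[\nu^2\,|\,X]\le\sigma^2\|g\|^2/(n\eta)$ for every penalty $z\ge0$, by the equality in \eqref{eq:noise}, so the noise term of $\bar r(z_n)$ tends to zero in probability. Second, $\|H(z)-H(z_n)\|_{\op}\le|z-z_n|/\eta$.

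Next, fix $z>0$ and compare $T=T(z)$ with $T_0$. Since $\kappa>0$ and $\tr T<n$, we have $\kappa>\kappa_0$. The ratio $(\lambda+\kappa_0)/(\lambda+\kappa)$ then increases with $\lambda$, so $T\preceq\frac{K+\kappa_0}{K+\kappa}\,T_0$. Taking traces and using $\tr T_0\le n$ gives $1-z/\kappa\le(K+\kappa_0)/(K+\kappa)$. With \eqref{eq:kappa2}, this implies
\[
(\kappa-\kappa_0)^2\le\kappa(\kappa-\kappa_0)\le z(K+\kappa)\le z(K+K^2+z).
\]
Moreover, $\|T-T_0\|_{\op}\le(\kappa-\kappa_0)/\tau$. On the above event, we therefore have
\[
|g'(H(z_n)-T_0)b|\le|g'(H(z)-T(z))b|+\|g\|\|b\|\left(\frac{|z-z_n|}{\eta}+\frac{\sqrt{z(K+K^2+z)}}{\tau}\right).
\]
As $n\to\infty$, the first term tends to zero in probability by \eqref{eq:HT}. The upper limit of the second term tends to zero with $z$, and $z>0$ is arbitrary. \qed

\end{document}
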